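# Unrecorded Composition in Difference-in-Differences: The Exact Limit of Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gap in treatment effects between two groups may survive balancing on every recorded covariate and still be due to traits that the data omit. We determine how much of this problem can be removed. We introduce *iterated balancing*, which passes the Difference-in-Differences contrast through a sequence of balancing sets, and the *hidden norm*, which measures the part of group composition that can leave no trace in a random set of covariates. If covariates are recorded at random, the smallest attainable worst-case error for the fully balanced gap equals the hidden norm, at all but countably many recording rates. Apart from overlap, nothing is assumed about dependence, functional form or the importance of individual covariates. The same quantity determines when a stable estimate can be trusted if covariates are chosen deliberately, with unknown probabilities bounded away from zero. Stability under iterated balancing limits the bias to this amount, whereas stability across all ordinary specifications does not. A second pre-treatment period can replace knowledge of a common recording rate. All results concern identification from population distributions.

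## 1 Introduction

Evaluations based on Difference-in-Differences (DiD) often end with a comparison of groups: a reform raised earnings more for women than for men, say. Such a gap has two readings. The groups may respond differently, or they may consist of different kinds of people. Bearth, van 't Hoff and Johansen (2026, henceforth BHJ) separate these readings with the difference in balanced group average treatment effects on the treated (DiBGATT). It compares the groups after giving them the same distribution of selected covariates.

Balancing reaches only what has been recorded, and BHJ accordingly treat DiBGATT as a descriptive contrast. The question behind it is whether the gap would remain if every relevant trait were balanced. Applied researchers usually respond by varying the covariates. They argue that an estimate which does not move with the recorded ones would not move with the others. Formal versions of this argument rely on linear models, on restrictions linking recorded and unrecorded variables, or on assumed bounds for the strength of what is omitted.

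This paper asks what can be learned about the fully balanced gap without those restrictions. We model only the process by which characteristics enter the data set. The tool is an iteration of the nested regression in BHJ. One regresses the DiD contrast on a balancing set, regresses the fitted values on a second set, and continues in this way before comparing the groups.

The first contribution is an exact answer under random recording. We define the hidden norm of the balancing weights and prove that it is the minimax identification error (Theorems 1 and 2). The upper bound uses only iterated DiBGATTs. The lower bound holds even for a researcher who is told the joint distribution of group status and all traits, recorded or not. Each sequence of populations therefore has a critical recording rate. The fully balanced gap is identified above that rate and is not identified below it.

The second contribution dispenses with random recording. Covariates may be chosen sequentially and according to their importance, provided that each has a chance of being recorded that is bounded away from zero. If the gap is stable under iterated balancing, its worst-case bias is again the hidden norm (Theorem 3). Ordinary coefficient stability lacks this property. We give a population in which every recorded specification yields the same large gap, there is no moderation at all, and iterated balancing recovers the truth.

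The third contribution uses the panel. When the recording rate is common but unknown, the covariance of two pre-treatment outcomes can calibrate it (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the objects. Section 4 contains the identification results and the example. Section 5 treats deliberate recording and unknown rates, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

Three bodies of work are relevant: balanced group comparisons, selection on observed and unobserved variables, and the analysis of functions of random sets.

Balanced group effects were introduced by Bearth and Lechner (2024) and carried over to DiD by BHJ. Caron (2025) gives conditions under which a difference between subgroup effects is causal. These papers adjust for observed covariates. Chernozhukov et al. (2022) show that the bias from omitted covariates is an inner product of the unexplained parts of a regression function and a weight. Theorem 1 has the same product form, with hidden parts in place of unexplained parts. The hidden parts can vanish while the unexplained parts remain large.

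The idea that recorded covariates are sampled from a larger collection is due to Altonji, Elder and Taber (2005). Altonji, Conley, Elder and Taber (2019) use independent inclusion indicators, as we do in Section 4, and obtain interval estimators with the help of a factor model. Oster (2019) and Cinelli and Hazlett (2020) develop sensitivity analyses for linear regression. Diegert, Masten and Poirier (2026) show that dependence among covariates is a serious obstacle: under covariate sampling, Oster's parameter can converge to any real number.

The closest proposal is that of Loh and Vansteelandt (2021). They assume that each confounder has a positive probability of being recorded and extrapolate from effects adjusted for subsets of the measured ones. Section 4.3 shows that ordinary adjusted effects can be insufficient even where identification is possible. We know of no earlier necessary and sufficient condition for identification in this setting, or formula for the error that remains. Theorem 4 is related in spirit to the use of reliability ratios by González and Miguel (2015).

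Several ideas in the proofs come from elsewhere. Averaged regressions on random covariate sets are the random subspace method of Ho (1998), and our residual iteration is $L_2$ boosting (Bühlmann and Yu, 2003). The hidden norm is related to noise sensitivity (Benjamini, Kalai and Schramm, 1999), the stable $\sigma$-field of Tsirelson (2004), and sparse reconstruction (Galicza and Pete, 2024). Moitra and Saks (2013) use complex analysis to undo random erasures. Lemma 3 combines the junta theorem of Friedgut (1998) with truncated variation (Łochowski, 2013) and a deletion device from differential privacy (Fang, Dong and Yi, 2022).

## 3 Setup and Definition of Iterated Balancing

This section adds unrecorded characteristics to the two-period design. It then defines the target, the observable quantities and the hidden norm.

### 3.1 Setup and notation

As in BHJ, $Y_0$ and $Y_1$ are the outcomes, $D$ is the treatment and $Z\in\{0,1\}$ is the moderator. Let $W$ collect all pre-treatment traits that one would like to balance. It contains core covariates $U_0$, which are always recorded, and characteristics $U_1,\dots,U_p$, which may be recorded. It may also contain latent traits that never are. All of these take values in arbitrary standard Borel spaces. For $A\subseteq[p]=\{1,\dots,p\}$, write $W_A=(U_0,(U_j)_{j\in A})$.

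The data set records a subset $S\subseteq[p]$, the same for every unit. The researcher knows the distribution of $(Y_0,Y_1,D,Z,X)$, where $X=(W_S,V)$ and $V$ holds further controls. We use $P$ and $E$ for the population, and $\Pr$ and $\mathbb E$ for random sets, with the population held fixed. The symbol $S_r$ denotes a random subset of $[p]$ that contains each element independently with probability $r$.

Let $\mathcal H$ be the space of square-integrable functions of $(W,Z)$ among the treated, with $\langle f,g\rangle=E[fg\mid D=1]$. The operators
$$\Pi_Af=E[f\mid D=1,Z,W_A]$$
are orthogonal projections that increase with $A$. Define
$$\pi=P(Z=1\mid D=1,W),\qquad a=\frac Z\pi-\frac{1-Z}{1-\pi},\qquad \tau=E[Y_1(1)-Y_1(0)\mid D=1,Z,W].$$

**Assumption 1 (Overlap and Scale).** $\varepsilon\le\pi\le1-\varepsilon$ for a fixed $\varepsilon>0$, and $\|\tau\|\le1$.

**Assumption 2 (Random Recording).** $S$ has the distribution of $S_\rho$, where $0<\rho<1$.

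Assumption 1 is the group overlap condition of BHJ, applied to all traits, together with a choice of outcome scale. Section 5.1 replaces Assumption 2 by a much weaker condition.

Let $m_d(X,Z)=E[Y_1-Y_0\mid D=d,X,Z]$. We assume throughout that the DiD contrast
$$\Delta=E[m_1(X,Z)-m_0(X,Z)\mid D=1,Z,W_S]$$
is well defined and square integrable, and we call $\beta=\|\Delta-\Pi_S\tau\|$ the *trend bias*. Under the identifying assumptions of BHJ, $\beta=0$. Our results allow it to be small and positive.

### 3.2 Definition of the fully balanced and iterated DiBGATT

For every $f\in\mathcal H$ we have $\langle a,f\rangle=E[f(W,1)-f(W,0)\mid D=1]$. The DiBGATT with balancing set $W_A$ is therefore $\langle a,\Pi_A\tau\rangle$. Our target is the *fully balanced gap*
$$\gamma^{\Delta F}=\langle a,\tau\rangle .$$
The *iterated DiBGATT* is
$$F(A_1,\dots,A_n)=\langle a,\Pi_{A_1}\cdots\Pi_{A_n}\tau\rangle .$$
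Let $\widetilde F$ be the same expression with $\Delta$ in place of $\tau$. If $A_1,\dots,A_n\subseteq S$, then $\widetilde F$ can be computed from the observed distribution, and
$$|\widetilde F(A_1,\dots,A_n)-F(A_1,\dots,A_n)|\le\beta/\varepsilon. \tag{1}$$
In particular, $\widetilde F(S)$ is the quantity that BHJ estimate.

An *array of depth $n$ on $S$* assigns a number to each tuple of at most $n$ subsets of $S$. A *rule* maps arrays to real numbers. It sees neither $p$ nor any unrecorded variable.

### 3.3 The hidden norm

For $0<t<1$ and integers $k,h\ge1$, define
$$\kappa_{t,k,h}(f)^2=\max_{|R|\le h}\ \min_g\Big\{\|f-\mathbb E\,g_{S_t}\|^2+\frac1k\,\mathbb E\|g_{S_t}\|^2\Big\}. \tag{2}$$
The minimum is over families $(g_A)_{A\subseteq[p]}$ in which $g_A\in\mathcal H$ is a function of $(Z,W_{A\setminus R})$. Thus $\kappa_{t,k,h}(f)$ is small when $f$ is close to an average of predictors that each use a random fraction $t$ of the characteristics, even after any $h$ characteristics are withdrawn. No individual predictor needs to be accurate.

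With $Q_{t,B}=\mathbb E\,\Pi_{S_t\cap B}$, the minimum in (2) equals
$$\langle f,(I+kQ_{t,[p]\setminus R})^{-1}f\rangle; \tag{3}$$
see Appendix A.1. Hence $\kappa_{t,k,h}(f)\le\|f\|$. It is nonincreasing in $t$ and $k$, and nondecreasing in $h$.

For a sequence of populations indexed by $p$, and a sequence $f$ with bounded norms, the *hidden norm* is
$$\kappa_t(f)=\lim_{k\to\infty}\ \lim_{h\to\infty}\ \limsup_{p\to\infty}\ \kappa_{t,k,h}(f).$$
We call $f$ *$t$-visible* if $\kappa_t(f)=0$. We write $K(t)=\kappa_t(a)$ and $K(\rho-)=\lim_{t\uparrow\rho}K(t)$. The function $K$ depends only on the distribution of traits and groups among the treated.

## 4 Identification, Sharpness and Interpretation

We first state a bound that holds for every finite $p$. We then show that its limit cannot be improved and illustrate why iteration is needed.

### 4.1 Identification

**Theorem 1 (Identification by Iterated Balancing).** *Fix $\varepsilon$, $0<t<\rho<1$, $k\ge1$ and $\delta>0$. There is an $\eta>0$ such that, for every $\alpha>0$, there are an integer $h$ and a rule $\Gamma$ of depth $2k$ with the following property. For every $p$ and every population, under Assumptions 1 and 2, with probability at least $1-\alpha$ over $S$,*
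$$|\Gamma(\widehat F)-\gamma^{\Delta F}|\le\kappa_{t,k,h}(a)\,\kappa_{t,k,h}(\tau)+\delta \tag{4}$$
*for every array $\widehat F$ on $S$ whose entries are within $\eta$ of those of $F$. If all entries of an array are equal, $\Gamma$ returns their common value.*

*Proof.* See Appendix A.3. ∎

By (1), the theorem applies to $\widetilde F$ when $\beta\le\varepsilon\eta$. It also applies to sufficiently accurate estimates of $F$. The bound is doubly robust: it can be made arbitrarily small if either the weights or the treatment effects are $t$-visible.

The construction has three steps.

1. Boosting regressions on random covariate sets approximates $\gamma^{\Delta F}$ up to the product in (4). The result is a combination of iterated DiBGATTs over *independent* sets, whose union is far larger than $S$.
2. Strongly correlated sets do fit inside $S$. Whatever the dependence among the traits, the mean iterated DiBGATT is a bounded analytic function of the correlation between successive sets. It can therefore be continued to zero correlation.
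3. The resulting statistic is nearly correct on average over $S$, but only one $S$ is observed. A trimming step removes its dependence on that draw. It requires no bound on the influence of any covariate.

### 4.2 The exact identification error

Fix a sequence of distributions of $(W,Z)$ among the treated. Call $x\ge0$ *attainable* if there is an $\eta>0$ such that, for every $\alpha>0$, some functionals $\hat\gamma_p$ of $S$ and the observed distribution satisfy
$$\limsup_{p\to\infty}\ \sup\ \Pr\big(\beta\le\eta,\ |\hat\gamma_p-\gamma^{\Delta F}|>x\big)\le\alpha .$$
The supremum is over all populations that have the given distribution and satisfy Assumption 1. Let $\mathcal R(\rho)$ be the infimum of the attainable $x$ under Assumption 2.

**Theorem 2 (Exact Identification Error).** *For every such sequence and every $\rho\in(0,1)$,*
$$K(\rho)\le\mathcal R(\rho)\le K(\rho-).$$
*In particular, $\mathcal R(\rho)=K(\rho)$ for all but countably many $\rho$. The upper bound is achieved by the rules of Theorem 1. The lower bound holds even if $\hat\gamma_p$ may use the full distribution of $(W,Z)$.*

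*Proof.* See Appendix A.4. ∎

Knowing how the unrecorded traits are distributed in the two groups thus adds nothing, in the worst case, to the iterated DiBGATTs. The next result lets us express the condition for zero error through the group propensity $\pi$.

**Proposition 1 (Closure of Visibility).** *Let $f_1,\dots,f_d$ be $t$-visible and let $\phi:\mathbb R^d\to\mathbb R$ be bounded and continuous. Then $\phi(f_1,\dots,f_d)$ is $t'$-visible for every $t'\in(t,1)$.*

**Corollary 1 (Critical Recording Rate).** *Let $\rho^*=\inf\{t:\pi\text{ is }t\text{-visible}\}$, with $\inf\emptyset=1$. Then $\mathcal R(\rho)=0$ for $\rho>\rho^*$, and $\mathcal R(\rho)>0$ for $\rho<\rho^*$.*

*Proofs.* See Appendix A.5. ∎

For a simple check of the condition, let $f=y_0(U_0)+\sum_{j\ge1}y_j(U_0,U_j)$. Suppose that $\|f\|$ and $\sum_{j\ge1}\|y_j\|^2$ are bounded and that $\max_{j\ge1}\|y_j\|\to0$. The family $g_A=y_0+t^{-1}\sum_{j\in A\setminus R}y_j$ satisfies
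$$\mathbb E\,g_{S_t}=f-\sum_{j\in R}y_j,\qquad \mathbb E\|g_{S_t}-\mathbb E\,g_{S_t}\|^2\le\frac1t\sum_{j\ge1}\|y_j\|^2 .$$
So $f$ is $t$-visible for every $t$. If $\pi$ is a fixed continuous function of finitely many such indices, then $\rho^*=0$.

### 4.3 Illustrative Example: A Stable Gap That Is Entirely Compositional

Fix $r\in(0,1)$ and let $m=\lfloor rp\rfloor$. Among the treated, $U_0$ is uniform on $p+m$ cells. A trait $\sigma=\pm1$ is a fair sign, independent of the cell, and $\pi=1/2+\sigma/4$. Parallel trends holds exactly. The cells are of two types.

- In cell $j\le p$, we have $U_j=\sigma$, the other characteristics are zero, and $\tau=\sigma$.
- In cell $p+i$, for $1\le i\le m$, any $i$ characteristics determine $\sigma$, while fewer are independent of it. Shamir's (1979) secret-sharing scheme provides such variables. Here $\tau=-\sigma$.

The effect does not depend on $Z$, so $\gamma^{\Delta F}=0$. The group means of $\sigma$ differ by one. A cell therefore contributes a gap of $\pm1$ unless every balancing set reveals $\sigma$, and
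$$F(A_1,\dots,A_n)=\frac{p-|A_1\cap\dots\cap A_n|-m+\min\{m,|A_1|,\dots,|A_n|\}}{p+m}. \tag{5}$$

Within each cell, $a-\Pi_\emptyset a$ has mean square $4/3$. Its restriction to the cell is an eigenfunction of $Q_{t,[p]\setminus R}$, with eigenvalue equal to the probability that $S_t\setminus R$ reveals $\sigma$. By (3) and the law of large numbers,
$$K(t)^2=\frac{4\,(r-t)_+}{3\,(1+r)}.$$
The critical rate is $r$, so every value in $(0,1)$ can occur.

Now let $\rho=r$. Theorem 2 gives $\mathcal R(\rho)=0$. Yet by (5), the ordinary DiBGATT converges in probability to $(1-r)/(1+r)$, uniformly over all $A\subseteq S$.

No rule based on ordinary DiBGATTs can repair this. Consider the population with the same traits and $\tau=Z(p-m)/(p+m)$. It has exactly the same ordinary DiBGATTs whenever $|S|\le m$, an event whose probability tends to $1/2$, and its gap is entirely genuine.

One iteration separates the two populations. If $A_1$ and $A_2$ are disjoint halves of $S$, then (5) tends to $(1-r/2)/(1+r)$. In the second population, iteration changes nothing.

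### 4.4 Interpretation

The fully balanced gap removes composition in $W$. Reading it as a causal effect of $Z$ still requires conditions on the moderator of the kind discussed by BHJ and Caron (2025).

The definition of $\mathcal R$ asks a procedure to tolerate some trend bias, however small. The lower bound uses this requirement. It says nothing about procedures that are valid only when parallel trends holds exactly.

The constants in our proofs are very large, and the rule examines all subsets of $S$. The theorems establish what the population distribution reveals. We do not claim a convergence rate or a practical estimator.

## 5 Extension to Deliberate Recording and Unknown Rates

Surveys favor variables that are thought to matter, and the recording rate is rarely known. This section addresses both points.

### 5.1 Deliberately chosen covariates

**Assumption 3 (Positivity of Recording).** For some $\rho\in(0,1)$ and every $j$, $\Pr(j\in S\mid S\cap[j-1])\ge\rho$ almost surely.

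The probabilities may be unknown and unequal. They may depend on earlier choices and, in any way, on the population distribution. Measure the instability of the observed gap by
$$\operatorname{osc}_n=\max\big\{|\widetilde F(A_1,\dots,A_i)-\widetilde F(S)|:\ i\le n,\ A_1,\dots,A_i\subseteq S\big\}.$$
Ordinary coefficient stability means that $\operatorname{osc}_1$ is small.

**Theorem 3 (Exact Bias of a Stable Gap).** *Fix a sequence of distributions of $(W,Z)$ among the treated. If $x>K(\rho-)$, there are $n$ and $\eta>0$ such that*
$$\sup\ \Pr\big(\beta\le\eta,\ \operatorname{osc}_n\le\eta,\ |\widetilde F(S)-\gamma^{\Delta F}|>x\big)\longrightarrow0\qquad(p\to\infty).$$
*The supremum is over all populations with that distribution, and all recording mechanisms, that satisfy Assumptions 1 and 3. If $x<K(\rho)$, the convergence fails for every $n$ and every $\eta>0$.*

*Proof.* See Appendix A.6. ∎

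When $\rho^*=0$, any positive lower bound on the recording probabilities suffices. A gap that is sufficiently stable under iterated balancing is then close to the fully balanced gap. Section 4.3 shows that the theorem is false if $n$ is required to be $1$.

### 5.2 Calibrating the recording rate from the panel

Return to Assumption 2, with $\rho$ known only to lie in $[\rho_1,\rho_2]\subset(0,1)$. Suppose that an earlier outcome $Y_{-1}$ is observed.

**Assumption 4 (Permanent Component).** Among the treated, $Y_s=\lambda_s+\mu(W,Z)+e_s$ for $s\in\{-1,0\}$. The $\lambda_s$ are constants, $\mu$ has mean zero, and $\|\mu\|\le1$. The errors are square integrable, have mean zero given $(W,Z)$, and are uncorrelated with each other.

This assumption says that the traits account for all persistence in pre-treatment outcomes. It gives
$$\|\mu\|^2=\operatorname{Cov}(Y_{-1},Y_0\mid D=1),\qquad \Pi_S\mu=E[Y_0\mid D=1,Z,W_S]-E[Y_0\mid D=1].$$
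The array $F^\mu(A_1,\dots,A_n)=\langle\mu,\Pi_{A_1}\cdots\Pi_{A_n}\mu\rangle$ on $S$ is therefore observed, together with the value that its extrapolation should reproduce.

**Theorem 4 (Unknown Recording Rate).** *Fix $\varepsilon$, $0<t<\rho_1\le\rho_2<1$, $k\ge1$ and $\delta>0$. There is a $v\in(0,1)$ for which the following holds. For all $c>0$ and $k'\ge1$ there is an $\eta>0$, and for every $\alpha>0$ there are an integer $h$ and a function of $(\widehat F,F^\mu,\|\mu\|^2)$, that satisfy the guarantee (4) of Theorem 1. The guarantee holds for every $p$, every $\rho\in[\rho_1,\rho_2]$ and every population, under Assumptions 1, 2 and 4, provided that*
$$\mathbb E\|\mu-\Pi_{S_v}\mu\|^2\ge c,\qquad \kappa_{t,k',h}(\mu)^2\le c/4. \tag{6}$$

*Proof.* See Appendix A.7. ∎

The first condition in (6) says that the characteristics are not redundant for predicting $\mu$. For example, let $\mu=\sum_jy_j(U_j)$, where the $U_j$ are independent given $Z$, $U_0$ and arbitrary latent factors. The left side is then at least $1-v$ times the sum of the mean conditional variances of the $y_j$. If $\mu$ is $t$-visible, the second condition holds for a suitable $k'$ and all large $p$.

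## 6 Conclusion

A balanced group gap can be corrected for unrecorded composition up to an error given exactly by the hidden norm. The correction needs only repeated use of the nested regression that defines DiBGATT. When covariates are chosen deliberately, the same iteration supplies a valid form of the coefficient stability argument, with the same worst-case error. Efficient computation and sampling inference for these procedures are not addressed here.

## Appendix A: Proofs

### A.1 Preliminaries

**Proof of (3).** Fix $B\subseteq[p]$. The families $g$ with $g_A$ in the range of $\Pi_{A\cap B}$ form a Hilbert space with squared norm $\mathbb E\|g_{S_t}\|^2$. The map $\mathcal Lg=\mathbb E\,g_{S_t}$ has adjoint $\mathcal L^*f=(\Pi_{A\cap B}f)_A$, so $\mathcal L\mathcal L^*=Q_{t,B}$. Put $y=(I+kQ_{t,B})^{-1}f$. The family $g=k\mathcal L^*y$ has $f-\mathcal Lg=y$ and solves the first-order condition of the convex problem in (2). The minimum is
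$$\|y\|^2+k\langle y,Q_{t,B}y\rangle=\langle f,y\rangle. \qquad∎$$

**Walsh basis.** For $0<r<1$, the functions
$$\chi^r_J(A)=\prod_{j\in J}\frac{1\{j\in A\}-r}{\sqrt{r(1-r)}},\qquad J\subseteq[p],$$
are an orthonormal basis for functions of $S_r$. We also use this expansion with coefficients in a Hilbert space.

**Two cited results.** For $f:2^{[p]}\to\{0,1\}$, let
$$\operatorname{Inf}_r(f)=\sum_j\Pr\big(f(S_r\cup\{j\})\ne f(S_r\setminus\{j\})\big).$$

- *Margulis–Russo formula* (O'Donnell, 2014, Section 8.4). If $f$ is increasing, then $\operatorname{Inf}_r(f)=\frac d{dr}\mathbb Ef(S_r)$.
- *Junta theorem* (Friedgut, 1998; O'Donnell, 2014, Section 10.3). For all $\lambda,b,\xi>0$ there is an integer $h^*(\lambda,b,\xi)$, independent of $p$, with the following property. If $r\in[\lambda,1-\lambda]$ and $\operatorname{Inf}_r(f)\le b$, then there are a set $R$ with $|R|\le h^*$ and a Boolean function $f'$ such that $\Pr(f(S_r)\ne f'(S_r\cap R))\le\xi$. In particular, $\mathbb E\operatorname{Var}(f(S_r)\mid S_r\cap R)\le\xi$.

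### A.2 Three lemmas

A *scheme of depth $d$* is a finite list of real numbers $c_i$, integers $1\le n_i\le d$, and distributions $\nu_i$ on $\{0,1\}^{n_i}$. Given $A\subseteq[p]$, draw an independent vector from $\nu_i$ for each $j\in A$. Let $A_1,\dots,A_{n_i}\subseteq A$ be the sets with these membership vectors, and let $\mathbb E_i$ denote expectation over this draw. For a family of operators $(C_A)$, put
$$\Phi_A=\sum_ic_i\,\mathbb E_i[C_{A_1}\cdots C_{A_{n_i}}],\qquad \bar c=\sum_i|c_i| .$$

**Lemma 1 (Continuation).** *Let $0<u<\rho<1$ and $\delta>0$. Let $q$ be a real polynomial of degree $d\ge1$ with $q(0)=0$. There is a scheme of depth $d$ with $\sum_ic_i=q(1)$ such that*
$$\|\mathbb E\,\Phi_{S_\rho}-q(\mathbb E\,C_{S_u})\|\le\delta$$
*for every $p$ and every family of contractions $(C_A)$ on a real Hilbert space.*

*Proof.* We may ignore the constraint on $\sum_ic_i$. Indeed, taking $C_A=I$ shows that it holds within $\delta$, and correcting one coefficient adds at most $\delta$ to the error. By linearity, it then suffices to treat $q(x)=x^n$.

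For $w\in[0,1]$, consider the Markov chain $x_1,\dots,x_n$ on $\{0,1\}$ that starts from Bernoulli$(u)$. At each step it keeps its state with probability $w$ and otherwise draws afresh from Bernoulli$(u)$. Let $w_0=1-(\rho-u)/n$. For $w\ge w_0$,
$$\Pr(x\ne0)\le u+n(1-w)\le\rho .$$
The law of $x$ is then a mixture of the zero vector, with weight $1-\rho$, and a distribution $\nu_w$, with weight $\rho$. Applying $\nu_w$ to $A=S_\rho$ produces sets $A_1,\dots,A_n$ whose coordinates are independent copies of the chain.

For any $w\in[0,1]$, let $\Psi(w)=\mathbb E[C_{A_1}\cdots C_{A_n}]$ under such independent copies. Work on the space of square-integrable, Hilbert-valued functions $\varphi$ of $S_u$. Let $\iota$ embed the constants, and let $(C\varphi)(A)=C_A\varphi(A)$. The transition operator $T_w$ of the chain multiplies the coefficient of $\chi_J^u$ by $w^{|J|}$. By the Markov property,
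$$\Psi(w)=\iota^*C\,(T_wC)^{n-1}\iota,\qquad \Psi(0)=(\mathbb E\,C_{S_u})^n .$$
After complexification, every factor is a contraction for complex $|w|\le1$. For unit vectors $y,y'$, the real polynomial $\psi(w)=\langle y,\Psi(w)y'\rangle=\sum_l\psi_lw^l$ is therefore bounded by one on the unit disc. Parseval's identity gives $\sum_l\psi_l^2\le1$.

The sequences $(1,w,w^2,\dots)$ with $w\in[w_0,1)$ span a dense subspace of $\ell^2$. This is because a sequence orthogonal to all of them defines an analytic function on the disc that vanishes on an interval. Choose finitely many $c_i$ and $w_i\in[w_0,1)$ such that $\sum_ic_i(1,w_i,w_i^2,\dots)$ is within $\delta$ of $(1,0,0,\dots)$ in $\ell^2$. This choice does not depend on $p$ or $(C_A)$. By Cauchy–Schwarz, $|\sum_ic_i\psi(w_i)-\psi(0)|\le\delta$. Take $\nu_i=\nu_{w_i}$. ∎

**Lemma 2 (Few Large Steps).** *Fix a scheme and $\delta>0$. There is a finite $\Lambda$ with the following property. For every $p$ and all $f,f'\in\mathcal H$ of norm at most one, the function $G(A)=\langle f,\Phi_Af'\rangle$ formed with $C_A=\Pi_A$ satisfies*
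$$|G|\le\Lambda,\qquad \sum_{\ell\ge1}\big(|G(A^\ell)-G(A^{\ell-1})|-\delta\big)_+\le\Lambda \tag{A.1}$$
*along every finite chain $A^0\subseteq A^1\subseteq\cdots$.*

*Proof.* Let $s>0$. Consider an increasing sequence of orthogonal projections applied to a vector $y$ in the unit ball. Start a new interval of indices whenever the projection of $y$ has moved more than $s$ from its value at the start of the current interval. These movements are orthogonal, so there are at most $1+s^{-2}$ intervals.

Next consider a product of $n$ increasing sequences of projections, applied to $f'$. We claim that the indices split into at most $(1+s^{-2})^n$ intervals, on each of which the product stays within $ns$ of a fixed vector in the unit ball. This follows by induction. On an interval where the first $n-1$ factors applied stay within $(n-1)s$ of $y$, subdivide according to the next projection of $y$.

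Now fix the membership vectors of all $j\in[p]$. Along the chain, each of $A_1,\dots,A_{n_i}$ increases. If the scheme has depth $d$, then $\langle f,\Pi_{A_1}\cdots\Pi_{A_{n_i}}f'\rangle$ changes by at most $2ds$ at all but $(1+s^{-2})^d$ steps. At those steps it changes by at most $2$. Averaging over the membership vectors and summing over $i$ proves (A.1), with $s=\delta/(2d\bar c)$ and $\Lambda=2\bar c\,(1+s^{-2})^d$. ∎

**Lemma 3 (Trimming).** *Fix $0<\rho_1\le\rho_2<1$, $\theta\in(0,1)$ and $\delta,\Lambda,\alpha>0$. Put $\zeta=\min\{\delta/4,\ \delta^2/(16\Lambda)\}$. There are an integer $h$ and a real-valued map $\mathcal T$, defined on functions of the subsets of any finite set, with the following properties.*

*(i) $\mathcal T$ sends a constant function to its value.*

*(ii) Let $G:2^{[p]}\to\mathbb R$ satisfy (A.1), and let $\rho\in[\rho_1,\rho_2]$. Let $\mathcal I$ be an interval containing $\mathbb E\,G(S_r\setminus R)$ for all $r\in[\theta\rho,\rho]$ and $|R|\le h$. Then, with probability at least $1-\alpha$ over $S=S_\rho$, the value $\mathcal T(\widehat G)$ is within $4\delta$ of $\mathcal I$ for every $\widehat G:2^S\to\mathbb R$ with $|\widehat G-G|\le\zeta$.*

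*Proof.*

**Step 1: Reduction to increasing functions.** Define
$$G^+(A)=\max\sum_\ell\big(|G(A^\ell)-G(A^{\ell-1})|-2\delta\big)_+,\qquad G^-(A)=\max_{B\subseteq A}\{G^+(B)-G(B)\},$$
where the first maximum is over chains ending at $A$. Both quantities use only the values of $G$ on subsets of $A$. For $B\subseteq A$, extending a chain gives
$$G^+(A)\ge G^+(B)+\big(|G(A)-G(B)|-2\delta\big)_+ .$$
Hence $G^+$ is increasing, and $G^+-G\le G^-\le G^+-G+2\delta$. The function $G^-$ is increasing by definition. Both take values in $[-\Lambda,2\Lambda]$, and
$$|G-(G^+-G^-)|\le2\delta. \tag{A.2}$$

**Step 2: Definition of $\mathcal T$.** For a set function $M$, let $M_h(A)=\min_{|H|\le h}M(A\setminus H)$. Choose an integer $L\ge36\Lambda/(\alpha\delta)$ and put
$$\theta_\ell=1-\frac{(1-\theta)\ell}L,\qquad s=\frac{\rho_1(1-\theta)}{2L},\qquad \lambda=\min\{\theta\rho_1,\,1-\rho_2\}.$$
Let $h_0=1$, $h_{\ell+1}=\max\{2h_\ell,\ h^*(\lambda,1/s,s^{h_\ell}/L^2)\}$, and $h=h_L$. Let $S^\ell$ keep each element of $S$ independently with probability $\theta_\ell$. Define
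$$\mathcal T(G)=\frac1L\sum_{\ell=0}^{L-1}\mathbb E\big[G^+_{h_\ell}(S^\ell)-G^-_{h_\ell}(S^\ell)\ \big|\ S\big].$$
This uses neither $p$ nor $\rho$. If $G$ is constant, then $G^+=0$ and $G^-=-G$, which proves (i).

Unconditionally, $S^\ell$ has the law of $S_{r_\ell}$, where $r_\ell=\theta_\ell\rho$. Note that $r_\ell-r_{\ell+1}\ge2s$.

**Step 3: Adaptive deletion is controlled by a fixed deletion.** Let $M:2^{[p]}\to[0,1]$ be increasing. Put
$$b_\ell=\min_{|R|\le h_\ell}\mathbb E\,M(S_{r_\ell}\setminus R),\qquad X_\ell=M_{h_\ell}(S^\ell).$$
The numbers $b_\ell$ are nonincreasing, and $\mathbb EX_\ell\le b_\ell$. We claim that
$$\Pr(X_\ell<b_{\ell+1}-1/L)\le1/L. \tag{A.3}$$

Let $c=b_{\ell+1}-1/L$. We may assume $c>0$. Let $f=1\{M\ge c\}$, so that $M\le c+f$. It follows that
$$\mathbb Ef(S_r\setminus R)\ge1/L\qquad\text{for all } r\ge r_{\ell+1}\text{ and }|R|\le h_{\ell+1}. \tag{A.4}$$
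By the Margulis–Russo formula, some $r\in[r_{\ell+1},r_{\ell+1}+s]$ has $\operatorname{Inf}_r(f)\le1/s$. The junta theorem gives a set $R$ with $|R|\le h_{\ell+1}$ such that $\varphi=\mathbb E[f(S_r)\mid S_r\cap R]$ satisfies $\mathbb E[\varphi(1-\varphi)]\le s^{h_\ell}/L^2$. By monotonicity and (A.4), $\varphi\ge1/L$. Therefore
$$\Pr(f(S_r)=0)=\mathbb E(1-\varphi)\le s^{h_\ell}/L .$$

Generate $S_r$ by thinning $S^\ell$. Each element is removed independently with probability $1-r/r_\ell\ge s$. If $X_\ell<c$, then with conditional probability at least $s^{h_\ell}$ the thinning removes all of a minimizing set $H$, in which case $f(S_r)=0$. Thus $s^{h_\ell}\Pr(X_\ell<c)\le s^{h_\ell}/L$, which is (A.3).

By (A.3), $\mathbb E(b_{\ell+1}-X_\ell)_+\le2/L$. Together with $\mathbb EX_\ell\le b_\ell$, this gives
$$\mathbb E|X_\ell-b_{\ell+1}|\le b_\ell-b_{\ell+1}+4/L. \tag{A.5}$$

**Step 4: Averaging over scales.** Apply Step 3 to the two functions $M=(G^\pm+\Lambda)/(3\Lambda)$. Let $R_\ell$ be the union of the two sets attaining their respective $b_\ell$. Since $|R_\ell|\le2h_\ell\le h_{\ell+1}$, we have $\mathbb E\,M(S_{r_\ell}\setminus R_\ell)\in[b_{\ell+1},b_\ell]$ for each of the two functions. By (A.5) and telescoping,
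$$\frac1L\sum_{\ell=0}^{L-1}\mathbb E\big|X_\ell-\mathbb E\,M(S_{r_\ell}\setminus R_\ell)\big|\le\frac6L .$$
Hence $\mathbb E|\mathcal T(G)-\bar\gamma|\le36\Lambda/L\le\alpha\delta$, where
$$\bar\gamma=\frac1L\sum_{\ell=0}^{L-1}\mathbb E\,(G^+-G^-)(S_{r_\ell}\setminus R_\ell).$$
By (A.2), $\bar\gamma$ is within $2\delta$ of $\mathcal I$. By Markov's inequality, $\mathcal T(G)$ is within $3\delta$ of $\mathcal I$ with probability at least $1-\alpha$.

**Step 5: Perturbation.** Suppose that $|\widehat G-G|\le\zeta$ on subsets of $S$. A step of a chain that contributes to the sum defining either $G^+$ or $\widehat G^+$ changes $G$ by at least $3\delta/2$. By (A.1), a chain has at most $2\Lambda/\delta$ such steps. Each contribution changes by at most $2\zeta$. Therefore
$$|\widehat G^+-G^+|\le4\zeta\Lambda/\delta\le\delta/4,\qquad |\widehat G^--G^-|\le\delta/2 .$$
It follows that $|\mathcal T(\widehat G)-\mathcal T(G)|\le\delta$, which proves (ii). ∎

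### A.3 Proof of Theorem 1

We prove a version in which the rule is designed for a nominal rate $\rho'$ that may exceed the true rate. This version is also needed for Theorem 4.

**Proposition 2.** *Fix $0<t<\rho_1\le\rho_2<1$ and $k\ge1$. There is a $v_0=v_0(t,\rho_1,k)\in(0,1)$ with the following property. For all $\rho'\in[\rho_1,\rho_2]$ and $\delta>0$ there is an $\eta>0$, and for every $\alpha>0$ there are an integer $h$ and a rule $\Gamma_{\rho'}$ of depth $2k$ that preserves constants, such that the following holds.*

*Let $\rho\in[\rho_1,\rho']$ and $\|f\|,\|f'\|\le1$. With probability at least $1-\alpha$ over $S=S_\rho$, every array $\widehat F$ on $S$ within $\eta$ of $\langle f,\Pi_{A_1}\cdots\Pi_{A_n}f'\rangle$ satisfies:*

*(a) if $\rho\ge v_0\rho'$, then $|\Gamma_{\rho'}(\widehat F)-\langle f,f'\rangle|\le\kappa_{t,k,h}(f)\,\kappa_{t,k,h}(f')+5\delta$;*

*(b) if $f=f'$, then $\Gamma_{\rho'}(\widehat F)\le\mathbb E\|\Pi_{S_{\rho/\rho'}}f\|^2+5\delta$.*

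*Proof.* Let $u=(t+\rho_1)/2$. Choose $v_0<1$ so that every $v\in[v_0^2,1]$ satisfies
$$\frac tv\le u,\qquad \omega^2:=\frac{t(1-v)}{(1-t)v}\le\frac1{2k}. \tag{A.6}$$
Take the scheme of Lemma 1 for the rates $u<\rho'$ and the polynomial $q(x)=1-(1-x)^{2k}$. Take $G$ and $\Lambda$ from Lemma 2. Take $\zeta$, $h$ and $\mathcal T$ from Lemma 3 with $\theta=v_0$. Define
$$\widehat G(A)=\sum_ic_i\,\mathbb E_i\widehat F(A_1,\dots,A_{n_i}),\qquad \Gamma_{\rho'}(\widehat F)=\mathcal T(\widehat G),\qquad \eta=\zeta/\bar c .$$
Then $|\widehat G-G|\le\zeta$, and $\eta$ does not depend on $\alpha$. The rule preserves constants because $\sum_ic_i=q(1)=1$.

By Lemma 3, it remains to locate $\mathbb E\,G(S_r\setminus R)$ for $r\in[v_0\rho,\rho]$ and $|R|\le h$. Put $v=r/\rho'$ and write $S_r=S_{\rho'}\cap B$, where $B$ is an independent copy of $S_v$. Condition on $B$ and apply Lemma 1 with $C_A=\Pi_{(A\cap B)\setminus R}$. With $Q=Q_{u,B\setminus R}$, this gives
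$$\big|\mathbb E\,G(S_r\setminus R)-\mathbb E\langle f,q(Q)f'\rangle\big|\le\delta. \tag{A.7}$$

*Part (b).* We have $Q=\Pi_BQ\Pi_B$, $q(0)=0$, and $0\le q\le1$ on $[0,1]$. Hence $\langle f,q(Q)f\rangle\le\|\Pi_Bf\|^2$. Since $v\le\rho/\rho'$, part (b) follows from (A.7) and Lemma 3.

*Part (a).* Now $v\ge v_0^2$, so (A.6) applies. On $[0,1]$ we have $0\le1-q(x)\le(1+2kx)^{-1}$. By Cauchy–Schwarz,
$$\big|\langle f,f'\rangle-\mathbb E\langle f,q(Q)f'\rangle\big|\le N(f)N(f'),\qquad N(f)^2=\mathbb E\langle f,(I+2kQ)^{-1}f\rangle .$$
It suffices to show that $N(f)\le\kappa_{t,k,h}(f)$ for every $f$.

Let $g$ attain the minimum in (2) for the set $R$. Let $T=B\cap S_{t/v}$, with $S_{t/v}$ independent of $B$, so that $T$ has the law of $S_t$. By (A.6), $Q\succeq Q_{t/v,B\setminus R}$. For fixed $B$, use the family $A\mapsto g_{A\cap B}$ in the variational formula of Appendix A.1, with parameters $t/v$ and $2k$. This gives
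$$N(f)^2\le\mathbb E\big\|f-\mathbb E[g_T\mid B]\big\|^2+\frac1{2k}\,\mathbb E\|g_T\|^2 .$$
If $v<1$, then $\mathbb E[\chi^t_J(T)\mid B]=\omega^{|J|}\chi^v_J(B)$. Expanding $g$ in the Walsh basis therefore yields
$$\mathbb E\big\|f-\mathbb E[g_T\mid B]\big\|^2\le\|f-\mathbb E\,g_T\|^2+\omega^2\,\mathbb E\|g_T\|^2 .$$
This inequality is trivial if $v=1$. Since $\omega^2\le1/(2k)$, we obtain $N(f)^2\le\kappa_{t,k,h}(f)^2$. Part (a) follows from (A.7) and Lemma 3. ∎

To prove Theorem 1, take $\rho_1=\rho_2=\rho'=\rho$, $f=\varepsilon a$ and $f'=\tau$. Replace $\delta$ by $\varepsilon\delta/5$ and set $\Gamma(\widehat F)=\varepsilon^{-1}\Gamma_\rho(\varepsilon\widehat F)$. Part (a) is then (4). ∎

### A.4 Proof of Theorem 2

**Upper bound.** Let $x>K(\rho-)$. There are $t<\rho$, $k$ and $\delta>0$ such that
$$\limsup_{p\to\infty}\kappa_{t,k,h}(a)<x-\delta\qquad\text{for every }h. \tag{A.8}$$
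Take $\eta$ from Theorem 1. Given $\alpha$, take its rule $\Gamma$ and set $\hat\gamma_p=\Gamma(\widetilde F)$. We have $\kappa_{t,k,h}(\tau)\le1$. By (1) and (4), for all large $p$ and all admissible populations,
$$\Pr\big(\beta\le\varepsilon\eta,\ |\hat\gamma_p-\gamma^{\Delta F}|>x\big)\le\alpha .$$
Hence $x$ is attainable.

**Lower bound.** Let $0\le x<K(\rho)$ and $\eta>0$. Choose $k\ge2/\eta^2$. By monotonicity in $k$, there is an $h$ such that $\kappa:=\kappa_{\rho,k,h}(a)>x$ for infinitely many $p$. For such $p$, let $R$ attain the maximum in (2) and put
$$f=\kappa^{-1}(I+kQ_{\rho,[p]\setminus R})^{-1}a .$$
By (3),
$$\langle a,f\rangle=\kappa,\qquad \|f\|^2+k\,\mathbb E\|\Pi_{S\setminus R}f\|^2=1 .$$
By Markov's inequality, $\|\Pi_{S\setminus R}f\|\le\eta$ with probability at least $1/2$. This event is independent of $S\cap R$. Hence the event $\mathcal E=\{\|\Pi_Sf\|\le\eta\}$ has probability at least $(1-\rho)^h/2$.

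Construct two populations in which $D$ is a fair coin independent of $(W,Z)$, there are no further controls, and
$$Y_0(0)=Y_0(1)=Y_1(1)=0,\qquad Y_1(0)=\mp D\,f(W,Z).$$
They have $\tau=\pm f$ and $\gamma^{\Delta F}=\pm\kappa$. All observed outcomes are zero, so the two observed distributions coincide and $\Delta=0$. On $\mathcal E$, both have $\beta\le\eta$.

For each $S$, any functional errs by more than $x$ in at least one of the two populations. In one of them, its failure probability is therefore at least $(1-\rho)^h/4$. This bound does not depend on $p$, so $x$ is not attainable. The two populations share the distribution of $(W,Z)$, so knowing that distribution does not help.

Finally, $K$ is monotone and so has at most countably many discontinuities. ∎

### A.5 Proofs of Proposition 1 and Corollary 1

By (2), $f$ is $t$-visible if and only if the following holds. For every $\delta>0$ there is an $M$ such that, for every $h$, all large $p$ and all $|R|\le h$, some family $g$ admissible in (2) satisfies
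$$\|f-\mathbb E\,g_{S_t}\|\le\delta,\qquad \mathbb E\|g_{S_t}\|^2\le M .$$

**Proposition 1.** Fix $\delta>0$ and write $f=(f_1,\dots,f_d)$. The norms of the $f_i$ are bounded, and $\phi$ is bounded and uniformly continuous on compact sets. By Markov's inequality, there is thus a $\delta_1>0$, independent of $p$, such that $\|\phi(f)-\phi(\bar f)\|\le\delta$ whenever each $\bar f_i$ is within $2\delta_1$ of $f_i$ in $L^1$.

Take families for $f_1,\dots,f_d$ with accuracy $\delta_1$ and a common bound $M$. Truncate them at $\pm N$, where $N=M/\delta_1$. This changes their means by at most $M/N=\delta_1$ in $L^1$. Let $g_A$ be the resulting vector of functions and put $\bar f=\mathbb E\,g_{S_t}$. Then $\|\phi(f)-\phi(\bar f)\|\le\delta$.

Polynomials are dense in the continuous functions on $[-N,N]^d$ and are spanned by powers of linear forms. On this cube, $\phi(y)$ is therefore within $\delta$ of a constant plus a finite sum $\sum_lq_l(b_l\cdot y)$, where the $q_l$ are polynomials with $q_l(0)=0$ and $|b_l\cdot y|\le1$.

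For each $l$ and each fixed value of $(W,Z)$, apply Lemma 1 on the Hilbert space $\mathbb R$, with rates $t<t'$ and $C_A=b_l\cdot g_A$. Choose tolerances that sum to $\delta$. Let $g'_A$ be the constant plus the sum of the resulting $\Phi_A$. It is a function of $(Z,W_{A\setminus R})$, and it is bounded by a constant that does not depend on $p$, $h$ or $R$. Moreover, $\|\phi(f)-\mathbb E\,g'_{S_{t'}}\|\le3\delta$. Hence $\phi(f)$ is $t'$-visible. ∎

**Corollary 1.** The function $Z$ is visible at every rate, as one sees by taking $g_A=Z$. By overlap, $a$ is a fixed bounded continuous function of $(Z,\pi)$. Conversely, $\pi=1-Z+1/a$ with $|a|\ge1$, so $\pi$ is a fixed bounded continuous function of $(Z,a)$.

If $\rho>\rho^*$, Proposition 1 gives $K(\rho-)=0$, and so $\mathcal R(\rho)=0$. If $\mathcal R(\rho)=0$, then $K(\rho)=0$. Proposition 1 then makes $\pi$ visible at every rate above $\rho$, so $\rho^*\le\rho$. ∎

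### A.6 Proof of Theorem 3

Generate $S$ sequentially from independent uniform variables $\xi_j$, including $j$ when $\xi_j$ is below its conditional recording probability. By Assumption 3, $S$ contains $S'=\{j:\xi_j<\rho\}$, which has the law of $S_\rho$.

Let $x>K(\rho-)$ and choose $t$, $k$ and $\delta$ as in (A.8). Let $\eta_0$ be the tolerance of Theorem 1. Put $n=2k$ and $\eta=\varepsilon\eta_0/2$. Given $\alpha$, take $h$ and $\Gamma$ from Theorem 1.

Suppose that $\beta\le\eta$ and $\operatorname{osc}_n\le\eta$. By (1), the constant array on $S'$ with value $\widetilde F(S)$ is within $\eta+\eta/\varepsilon\le\eta_0$ of $F$. On this array, $\Gamma$ returns $\widetilde F(S)$.

Outside an event of probability at most $\alpha$ that depends only on $S'$, inequality (4) holds simultaneously for all arrays within $\eta_0$ of $F$. For large $p$, it gives $|\widetilde F(S)-\gamma^{\Delta F}|\le x$. Since $n$ and $\eta$ do not depend on $\alpha$, the first claim follows.

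For $x<K(\rho)$, use random recording and either population from the lower bound in Appendix A.4. There $\widetilde F\equiv0$, so $\operatorname{osc}_n=0$ for every $n$, while $|\gamma^{\Delta F}|>x$. The event $\beta\le\eta$ has probability at least $(1-\rho)^h/2$ for infinitely many $p$. ∎

### A.7 Proof of Theorem 4

Let $v=v_0(t,\rho_1,k)$ and $v'=v_0(t,\rho_1,k')$, as in Proposition 2. Choose a grid of $J$ points in $[\rho_1,\rho_2]$ such that every $\rho$ in this interval has a grid point $\rho'$ with $v'\rho'\le\rho\le\rho'$.

For each grid point, take two rules from Proposition 2, each with failure probability $\alpha/(2J)$.

- The first has parameters $(t,k')$ and accuracy $c/40$. Apply it to $F^\mu$ and call the result $N_{\rho'}$.
- The second has parameters $(t,k)$ and is rescaled as at the end of Appendix A.3. Apply it to $\widehat F$.

Let $h$ be the largest of the integers of these rules, and let $\eta$ be the smallest of their tolerances. Let $\hat\rho$ be the largest grid point with $N_{\rho'}\ge\|\mu\|^2-c/2$, or any grid point if there is none. Report the second rule at $\hat\rho$.

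With probability at least $1-\alpha$, the conclusions of Proposition 2 hold for both rules at every grid point $\rho'\ge\rho$. Work on this event. At a grid point with $v'\rho'\le\rho\le\rho'$, part (a) and (6) give
$$N_{\rho'}\ge\|\mu\|^2-c/4-c/8 .$$
Hence $\hat\rho\ge\rho$. At a grid point with $\rho<v\rho'$, part (b) and (6) give
$$N_{\rho'}\le\mathbb E\|\Pi_{S_v}\mu\|^2+c/8\le\|\mu\|^2-7c/8 .$$
Such a point is not selected. Thus $v\hat\rho\le\rho\le\hat\rho$, and part (a) for the second rule at $\hat\rho$ gives (4). ∎
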